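# Privacy from Bit Flips Alone in Wireless Federated Learning: What Bit Error Rate Is Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. proposed to obtain Rényi differential privacy in wireless federated learning from the bit errors of the uplink, and stated a bit error rate that suffices. We show that their condition is insufficient, and we determine the correct threshold over all encoders whose only secret randomness is the bit flips. We construct an unbiased encoder that uses a public seed and an echo of the received bits. At a fixed error per coordinate, its privacy guarantee is independent of the model dimension $M$. For large $M$, fine resolution and a small per-round budget, a converse matches its threshold, including the leading constant, and its length meets the Shannon limit. At a fixed bit error rate and Rényi order, every encoder without feedback loses a further factor of order $\sqrt M$.

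## I. Introduction

In wireless federated learning (WFL), devices upload local models to a server that should learn little about any one training record. Rényi differential privacy (DP) [2] accounts for this leakage over many rounds.

**Motivation.** A digital uplink flips bits in any case, and Li et al. [1] proposed using these flips as the privacy mechanism. Their main result [1, Theorem 1] states that $K$ rounds at end-to-end bit error rate (BER) $p$ are $(\lambda,\epsilon)$-Rényi DP if

$$r^{\lambda-1}\le\frac{(\lambda-1)\epsilon}{K\bar\kappa},\qquad r=\frac{1-p}{p},\tag{1}$$

where $\bar\kappa$ is an expected, significance-weighted distance between two bitstreams. This statement does not hold (Remark 1). Even at face value it leaves much open. The quantity $\bar\kappa$ is estimated empirically and grows with $M$. The recovered model is biased, its error is proportional to the parameter range, and there is no converse.

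**Research Challenges.** Reliable decoding needs distant models to have distant codewords, while privacy needs nearby models to have almost identical ones. Without feedback, the triangle inequality for Hamming distance makes this conflict cost a factor $\sqrt M$. With feedback, the encoder may steer two nearby models toward a common codeword. The difficulty is that Rényi DP charges exponentially for every bit on which they still disagree, and a codeword has order $M$ bits.

**Contribution.** Let $\Delta$ be the $\ell_2$ sensitivity and $\sigma^2$ the permitted mean squared error per coordinate. We replace (1) by

$$\psi_\lambda(p):=\frac{r^{\lambda}+r^{1-\lambda}-r-1}{r-1}\le\frac{(\lambda-1)\epsilon}{K\kappa_*},\qquad \kappa_*=\frac{\Delta}{\sqrt\pi\,\sigma}.\tag{2}$$

- We construct an unbiased mechanism for which (2) is sufficient up to a factor $1+o(1)$, as $\Delta/\sigma$ and $(\lambda-1)\epsilon/K$ tend to zero. The guarantee holds for all adjacent datasets, uniformly in $M$ (Theorem 1).
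- We prove that (2) is also necessary, up to a factor $1+o(1)$, in high dimension and at fine resolution. The same mechanism then has asymptotically minimal length (Theorem 2).
- We prove that no encoder without feedback has a dimension-free guarantee (Proposition 1).

Sections II and III give the background and the model, and Section IV the mechanism. Sections V and VI treat privacy and convergence. The longer proofs are in the Appendix.

## II. Related Work

### A. Privacy from Channel Noise

Liu and Simeone [3] use receiver noise for privacy in analog transmission. For binary channels, the closest rigorous work is the robust Gray code of Lolck and Pagh [4], whose rate was raised to capacity in [5], [6]. Rassouli and Varasteh [7] optimize the labeling of Hamming codewords for counting queries. These codes carry one integer and use no feedback, so Proposition 1 applies to their fixed-length extensions to vectors. We know of no earlier dimension-free guarantee from bit flips alone.

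### B. Private Compression

The compressors in [8], [9] draw their privacy from secret, data-dependent sampling at the device, which our model excludes. Like [9], we use the scores of the Poisson functional representation of Li and El Gamal [10]. The stability of the lowest-scoring point is the subject of the Poisson matching lemma [11]. Adapting each transmitted bit to those already received goes back to Horstein [12].

### C. Stable Rounding

Random partitions that rarely separate nearby points were constructed in [13], [14]. Novaga and Song [15] obtained sharp isoperimetric asymptotics for parallelohedra, with a lower bound that combines Gaussian smoothing and the multi-bubble theorem of Milman and Neeman [16]. Our Lemma 4 is a random-partition form of that argument, and we claim no novelty for its constant. The new ingredients are the transmission rule and the exact factor $\psi_\lambda(p)$ that converts separation probability into privacy loss.

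## III. Preliminaries and System Model

### A. WFL Model

In each of $K$ rounds, a device computes a model $w\in\mathcal Q=[-\nu,\nu]^M$. We assume that, given the same history, adjacent datasets yield models within Euclidean distance $\Delta$.

The uplink is a binary symmetric channel $W(y|x)$ with BER $p\in(0,1/2)$. As in [1], this BER may combine artificial flips and channel errors. Logarithms are natural, and the capacity is $C(p)=\ln2+p\ln p+(1-p)\ln(1-p)$.

**Definition 1 (Bit-flipping mechanism).** The device and server share a seed $U$ that is independent of the data. At time $t$ the device sends $X_t=f_t(w,U,Y^{t-1})$, where $f_t$ is deterministic and $Y^{t-1}$ denotes the bits received so far. Transmission stops at an almost surely finite time determined by $U$ and the received bits. The server then computes an estimate $\tilde w$ from them.

The mechanism is *$\sigma$-accurate* if $\mathbb E\|\tilde w-w\|^2\le M\sigma^2$ for all $w\in\mathcal Q$. It is *open-loop* if its length is fixed and $f_t$ ignores $Y^{t-1}$. The mechanism of [1] is open-loop.

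### B. Threat Model and Rényi DP

The server is honest but curious. It sees the seed and all received bits, whose joint law we denote by $P_w$. For $\lambda>1$, put

$$\epsilon_1=\sup_{\|w-w'\|\le\Delta}\frac1{\lambda-1}\ln\mathbb E_w\Big[\Big(\frac{dP_w}{dP_{w'}}\Big)^{\lambda-1}\Big].$$

With fresh seeds, $K$ rounds are $(\lambda,K\epsilon_1)$-Rényi DP by adaptive composition [2]. No smaller value covers all update rules of sensitivity $\Delta$, because the same pair may occur in every round.

Write $\psi=\psi_\lambda(p)$. Direct calculation gives

$$\sum_yW(y|x)^\lambda W(y|x')^{1-\lambda}=1+(1-2p)\psi\,\mathbf 1\{x\ne x'\}.\tag{3}$$

With $a=\frac12\ln r$, we also have

$$\psi=(r^{\lambda-1}-1)\frac{r-r^{1-\lambda}}{r-1}=\frac{2\sinh((\lambda-1)a)\sinh(\lambda a)}{\sinh a}.$$

Hence $r^{\lambda-1}\le1+\psi$, and $\psi$ decreases from $\infty$ to $0$ as $p$ increases. Condition (2) is therefore a lower bound on the BER.

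## IV. Channel-Native Privacy Protection with Feedback

Fix $\delta\in(0,1)$ and $p_0<1/2$. By uniform continuity of $C$, there are $\iota\in(0,1/2-p_0)$ and $\gamma>0$ such that $R=C(p+\iota)$ satisfies

$$R\ge2\gamma,\qquad R-\gamma\ge\frac{C(p)}{1+\delta/2}\qquad\text{for all }p\le p_0.$$

For a large integer $L$, set

$$A=\frac{\gamma L}2,\quad\zeta=3^{-L},\quad h=\frac{9^{-L}}6,\quad n=L+\Big\lceil\frac{(M+2)\ln(1+\nu/\sigma)}{R-\gamma}\Big\rceil.$$

Below, $\alpha_L$ and $B_L$ denote finite quantities that depend only on $(\delta,p_0,L)$, with $\alpha_L\to0$ as $L\to\infty$. They may change from line to line.

An upload consists of independent attempts of $n$ bits, repeated until one is accepted.

### A. Public Codebook

Let $\varphi_w$ be the density of $\mathcal N(w,\sigma^2I)$ and let $\bar\varphi=\max_{w\in\mathcal Q}\varphi_w$. Then

$$\Lambda:=\int\bar\varphi=\Big(1+\frac{2\nu}{\sigma\sqrt{2\pi}}\Big)^M\le(1+\nu/\sigma)^M.$$

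The seed of an attempt has three independent parts:

1. A Poisson process of *candidates* $(u_i,z_i)$ with Lebesgue intensity on $\{(u,z):0<u\le e^{\gamma n}\bar\varphi(z)\}$.
2. A uniform codeword $x_i\in\{0,1\}^n$ for each candidate.
3. Independent thresholds $\theta_t$, uniform on $[-h,h]$ for $t\le L$ and on $[\gamma(t-1),\gamma t]$ for $t>L$.

The device gives candidate $i$ the *score* $s_i(w)=\ln(u_i/\varphi_w(z_i))$.

A candidate is *alive at time* $t\ge L$ if, for every $k\in[L,t]$, its first $k$ bits differ from $Y^k$ in at most $(p+\iota)k$ places. Both parties know which candidates are alive.

### B. Bit Flipping and Model Transmission

*1) Selection, $t\le L$.* Penalize each candidate for disagreeing with the received bits:

$$S_{i,t}=s_i(w)+\zeta\sum_{k<t}3^{-k}\mathbf 1\{x_{i,k}\ne Y_k\}.$$

Every penalty is less than $\zeta/2$. For $b\in\{0,1\}$, let $\mu_t^b$ be the minimum of $A$ and of all $S_{i,t}$ with $x_{i,t}=b$. Send

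$$X_t=\mathbf 1\{\mu_t^0-\mu_t^1>\theta_t\}.$$

Each penalty exceeds the sum of all later ones. A near tie between two candidates can therefore persist only if every bit that distinguished them was flipped.

*2) Delivery, $L<t\le n$.* Send

$$X_t=\bigoplus\{x_{i,t}:\ i\text{ is alive at time }t-1,\ s_i(w)\le\theta_t\},$$

where an empty sum is $0$. Usually the sum has one term. Because the threshold rises, a candidate that one model transmits is soon transmitted by nearby models too.

### C. Model Recovery

The attempt is accepted if exactly one candidate $i$ is alive at time $n$. The server then outputs $\tilde w=z_i/(1-\beta)$, with $\beta$ as follows.

**Lemma 1.** *For large $L$, an attempt is accepted with probability at least $1-\alpha_L$. The accepted point has density $(1-\beta)\varphi_w+\beta\bar\varphi/\Lambda$, where $\beta\le\alpha_L(1+\nu/\sigma)^{-2}$ does not depend on $w$. Moreover, $\mathbb E\tilde w=w$ and $\mathbb E\|\tilde w-w\|^2\le(1+\alpha_L)M\sigma^2$.*

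*Proof.* The proof is in Appendix A.

## V. Privacy Analysis

### A. Bit-Level Distance

Consider any bit-flipping mechanism and two models $w,w'$. Let $I_t$ indicate that transmission is still running at time $t$ and that

$$f_t(w,U,Y^{t-1})\ne f_t(w',U,Y^{t-1}).$$

Over a horizon $n$, the *bit-level distance* is $H=\sum_{t\le n}I_t$. Let $\ell_t$ be the likelihood ratio of $w$ to $w'$ for the server's view up to time $t$.

**Lemma 2.**

$$\mathbb E_w\ell_n^{\lambda-1}-1=(1-2p)\psi\sum_{t\le n}\mathbb E_w[\ell_{t-1}^{\lambda-1}I_t]\le(1-2p)\psi\sum_{k\ge1}r^{(\lambda-1)(k-1)}P_w(H\ge k).\tag{4}$$

*Proof.* Condition on the view up to time $t-1$, apply (3), and sum over $t$. The ratio changes only when $I_t=1$, and then by a factor of at most $r$. It is thus at most $r^{k-1}$ just before the $k$th such time. ∎

**Remark 1 (Condition (1) is insufficient).** Take the values $\lambda=2$, $\epsilon=10$, $K=50$, $\bar\kappa=0.02$, $\Delta=10^{-4}$ and $\nu=1$ from the experiments of [1]. Condition (1) allows $p=1/11$.

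Let $w=0$, and let $w'$ have five coordinates equal to $2^{-22}$ and the rest zero. Then $\|w-w'\|<\Delta$. Their fixed-point words differ in five least significant bits, so their weighted distance is $5\cdot2^{-23}<\bar\kappa$. By (3), a single round already has divergence $5\ln9.1>11>\epsilon$.

The proof in [1] discounts each bit by its numerical significance. The server sees all bits equally well, so this discount is unavailable.

**Lemma 3.** *In one attempt of our mechanism, let $d=\|w-w'\|/\sigma\in(0,1]$. Then*

$$P_w(H\ge k)\le B_Ld^k\qquad(k\ge1),\tag{5}$$

$$P_w(H\ge1)\le\frac d{\sqrt\pi(1-2p)}+\alpha_Ld+B_Ld^2.\tag{6}$$

*Proof.* The proof is in Appendix B.

### B. End-to-End Rényi DP

**Theorem 1.** *For every $\delta\in(0,1)$ and $p_0<1/2$ there is $c_0>0$ with the following property. Let $M\ge1$, $\nu,\sigma,\Delta>0$, $\lambda>1$ and $p\in(0,p_0]$ satisfy $(1+\psi)\Delta/\sigma\le c_0$. With suitable parameters, the mechanism of Section IV is unbiased and $\sigma$-accurate, and*

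$$(\lambda-1)\epsilon_1\le(1+\delta)\psi_\lambda(p)\kappa_*.$$

*In particular, $K$ rounds are $(\lambda,\epsilon)$-Rényi DP whenever*

$$\psi_\lambda(p)\le\frac{(\lambda-1)\epsilon}{(1+\delta)K\kappa_*}.$$

*The expected number of uplink bits per round is at most*

$$(1+\delta)\frac{(M+2)\ln(1+\nu/\sigma)}{C(p)}+\frac1{c_0}.$$

*Proof.* The proof is in Appendix C.

**Remark 2.** Every privacy budget can be met at every BER $p\le p_0$ by taking

$$\sigma=\Delta\max\Big\{\frac{(1+\delta)K\psi}{\sqrt\pi(\lambda-1)\epsilon},\ \frac{1+\psi}{c_0}\Big\}.$$

This error involves neither $M$ nor $\nu$. The variance per coordinate in [1, Lemma 2] is about $\frac43p(1-p)\nu^2$.

### C. Optimality of the Threshold

**Theorem 2.** *For every $\delta\in(0,1)$ there is $c_1>0$ with the following property. If $\max\{1/M,\sigma/\nu,\Delta/\sigma\}\le c_1$, then for all $p\in(0,1/2)$ and $\lambda>1$, every $\sigma$-accurate bit-flipping mechanism satisfies*

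$$e^{(\lambda-1)\epsilon_1}-1\ge(1-\delta)\psi_\lambda(p)\kappa_*.$$

*Its worst-case expected length is at least $\frac M{C(p)}\ln\frac{2\nu}{\sigma\sqrt{2\pi e}}$.*

*Proof.* The proof is in Appendix D.

**Corollary 1 (Sharp BER threshold).** *Fix $\delta\in(0,1)$ and $p_0<1/2$. Suppose that $p\le p_0$ and that $1/M$, $\sigma/\nu$, $\Delta/\sigma$ and $(\lambda-1)\epsilon/K$ are sufficiently small in terms of $\delta$ and $p_0$. A $\sigma$-accurate bit-flipping mechanism that is $(\lambda,\epsilon)$-Rényi DP over $K$ rounds*

- *exists if $K\kappa_*\psi_\lambda(p)\le(1-\delta)(\lambda-1)\epsilon$;*
- *does not exist if $K\kappa_*\psi_\lambda(p)\ge(1+\delta)(\lambda-1)\epsilon$.*

*Proof.* In the first case $(1+\psi)\Delta/\sigma$ is small, so Theorem 1 applies. In the second, apply Theorem 2 with $\delta/4$ and use $e^x-1\sim x$ as $x\to0$. ∎

For $\lambda=2$ we have $\psi=r-1/r$, and for fixed $\lambda$ we have $\psi\sim r^{\lambda-1}$ as $p\to0$. The form of (1) thus becomes correct at small BER once the encoder is changed and $\bar\kappa$ is replaced by $\kappa_*$.

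### D. Necessity of Feedback

**Proposition 1.** *Let $\Delta\le\sigma\le\nu/6$. For all $p$ and $\lambda$, every $\sigma$-accurate open-loop mechanism has $\epsilon_1\ge\sqrt M\Delta/(6\sigma)$.*

*Proof.* The proof is in Appendix E.

**Remark 3 (Scope).** Our mechanism needs an error-free echo and an exponentially large codebook. The constant $c_0$ obtained from the proof is very small, so Theorem 1 does not certify the experiments of [1]. A device with trusted secret randomness could instead add Gaussian noise, at a cost of $\lambda\Delta^2/(2\sigma^2)$ per round [2]. Theorem 2 shows that flips at a fixed BER cannot attain this quadratic dependence.

## VI. Convergence Analysis

Unbiasedness has a routine consequence for training. Let the server average the recovered models with weights $q_j$ and project the result onto $\mathcal Q$. Assume that the optimum $w^*$ lies in $\mathcal Q$. Assume also that a round started from any $w\in\mathcal Q$ gives local models in $\mathcal Q$ whose weighted average $\Phi(w)$ obeys

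$$\|\Phi(w)-w^*\|^2\le\rho\|w-w^*\|^2+b,\qquad0\le\rho<1,\quad b\ge0.$$

This is the form of the noiseless recursion used in [1].

**Corollary 2.** *If the devices run the mechanism of Theorem 1 independently, then*

$$\mathbb E\|w_K-w^*\|^2\le\rho^K\|w_0-w^*\|^2+\frac{b+M\sigma^2\sum_jq_j^2}{1-\rho}.$$

*Proof.* Given the past, the upload errors are independent and centered. They add at most $M\sigma^2\sum_jq_j^2$ to the expected squared distance, and projection does not increase that distance. Iterate over the rounds. ∎

The bound in [1, Theorem 2] has $(1+\sqrt p)\rho$ in place of $\rho$, and that factor may exceed one.

## VII. Conclusion

For large models, fine resolution and small per-round budgets, (2) is the threshold at which bit flips alone provide Rényi DP. Feedback makes it independent of the dimension, at no leading-order cost in uplink length. Attaining it with an efficient encoder, and finding the exact threshold for large per-round budgets, are not settled here.

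## Appendix

### A. Proof of Lemma 1

Substitute $u=e^s\varphi_w(z)$. The candidates with score at most $\gamma n$ form a Poisson process of intensity $e^s\,ds\,\varphi_w(z)\,dz$. Call the others *idle*. They never affect a transmitted bit. Their number is Poisson with mean $e^{\gamma n}(\Lambda-1)$, and their points have density $(\bar\varphi-\varphi_w)/(\Lambda-1)$.

The course of an attempt is determined by the non-idle scores, the number of idle candidates, the codewords, the thresholds and the noise. The joint law of these does not involve $w$. Given them, the points $z_i$ are independent with the densities just stated. Hence neither the acceptance probability $P_{\rm acc}$ nor the conditional probability $\beta'$ that the accepted candidate is idle depends on $w$.

By the Chernoff bound, a codeword independent of $Y^t$ is alive at time $t$ with probability at most $e^{-Rt}$. The choice of $n$ gives

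$$\Lambda e^{-(R-\gamma)n}\le e^{-\gamma L}(1+\nu/\sigma)^{-2}.\tag{7}$$

Let candidate 1 have the smallest score, and let $Y^*$ be $x_1$ plus the channel noise. Judge aliveness against $Y^*$, which is independent of the other codewords. Consider four events.

1. No score is at most $A-\zeta$, or $s_1\le A-\zeta$ and another score is at most $s_1+\zeta$. For intensity $e^s\,ds$, the gap between the two smallest points is a standard exponential variable. The probability is therefore at most $\exp(-e^{A-\zeta})+\zeta$.
2. Candidate 1 is not alive at time $n$. Hoeffding's inequality bounds the probability by $\sum_{k\ge L}e^{-2\iota^2k}$.
3. For some $t\in(L,n]$, another candidate with score at most $\gamma t$ is alive at time $t-1$. The probability is at most $\sum_{t>L}e^{\gamma t-R(t-1)}\le2\sum_{t>L}e^{-\gamma t}$.
4. Another candidate is alive at time $n$. By (7), the probability is at most $e^{-\gamma L}$.

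If none occurs, induction on $t$ shows that the device sends $x_1$, so $Y=Y^*$ and the attempt is accepted. Thus $P_{\rm acc}\ge1-\alpha_L$.

Idle codewords are independent of $Y$, so $\beta'\le(\Lambda-1)e^{-(R-\gamma)n}/P_{\rm acc}$. The stated density follows with $\beta=\beta'\Lambda/(\Lambda-1)$, and (7) bounds $\beta$.

The density $\bar\varphi/\Lambda$ is centered, so $\mathbb E\tilde w=w$. Each of its coordinates has second moment at most $(\nu+\sigma)^2$. Therefore

$$\mathbb E\|\tilde w-w\|^2\le\frac{\mathbb E\|z_i-w\|^2}{(1-\beta)^2}\le\frac{M\sigma^2+2\beta M(\nu+\sigma)^2}{(1-\beta)^2}\le(1+\alpha_L)M\sigma^2.\qquad∎$$

### B. Proof of Lemma 3

We use the marking theorem, the Laplace functional and the Mecke formula for Poisson processes [17]. Extend the candidate process to all $u>0$. The added candidates have both scores above $\gamma n$, so $H$ is unchanged. The scores $s_i=s_i(w)$ now have intensity $e^s\,ds$ on $\mathbb R$, with independent marks

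$$\xi_i=s_i(w')-s_i(w)=dG_i+d^2/2,\qquad G_i\sim\mathcal N(0,1).$$

In particular, $|\xi_i|\le d(|G_i|+1)$.

*1) Relevant candidates.* Put $\underline s_i=\min\{s_i,s_i+\xi_i\}$. Call $i$ *early* if $\underline s_i\le A$ and *late* if $A<\underline s_i\le\gamma n$. For late $i$, set $t_i=\max\{L,\lceil\underline s_i/\gamma\rceil-1\}$. Call $i$ *relevant* if it is early, or if it is late and alive at time $t_i$.

If $i$ is late and $t\le t_i$, then $X_t$ does not involve $x_{i,t}$. Indeed, its score exceeds $A$ when $t\le L$, and it exceeds $\theta_t$ when $t>L$.

Condition on all scores, marks, thresholds, channel noise and early codewords, and reveal the late codewords one time step at a time. The bits $x_{i,t}\oplus Y_t$, for late $i$ and $t\le t_i$, are then independent and uniform. So the relevance indicators are conditionally independent, with probabilities that depend only on $\underline s_i$. For late $i$, this probability is at most $e^{-Rt_i}\le2e^{-2\underline s_i}$.

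Two consequences follow. First, the thresholds are independent of the $\sigma$-field $\mathcal F$ generated by the scores, marks, early codewords and relevance indicators. Second, the pairs $(\underline s_i,\xi_i)$ of relevant candidates form a Poisson process of intensity at most

$$e^{s+|\xi|}\varrho(s)\,ds\,\mathbb P(d\xi),\qquad\varrho(s)=\mathbf 1\{s\le A\}+2e^{-2s}\mathbf 1\{s>A\}.\tag{8}$$

*2) Proof of (5).* Let $\Xi=\sum_{i\text{ relevant}}|\xi_i|$. We construct $\mathcal F$-measurable sets $\mathcal A_t$ such that $I_t\le\mathbf 1\{\theta_t\in\mathcal A_t\}$.

For $t\le L$ and a fixed history $y^{t-1}$, the statistic $\mu_t^0-\mu_t^1$ involves only early candidates. Its values at $w$ and $w'$ differ by at most $\Xi$. Let $\mathcal A_t$ be the union, over all $2^{t-1}$ histories, of the closed intervals between these values.

For $t>L$, the event $I_t=1$ requires a candidate $i$ that is alive at time $t-1$ and has $\theta_t$ between its two scores. Then $\underline s_i\le\gamma t$. If $i$ is late, this gives $t_i\le t-1$, so $i$ is relevant in either case. Let $\mathcal A_t$ be the union, over relevant $i$, of the closed intervals between $s_i$ and $s_i+\xi_i$.

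The delivery thresholds range over intervals with disjoint interiors. Hence

$$\sum_t\mathbb P(\theta_t\in\mathcal A_t\mid\mathcal F)\le b\,\Xi,\qquad b=2^L/h+1/\gamma.$$

These events are independent given $\mathcal F$, so $\mathbb E\,d^{-H}\le\mathbb E\exp(b\Xi/d)$. By (8) and the Laplace functional,

$$\ln\mathbb E\exp(b\Xi/d)\le(e^A+2)\,\mathbb E\,e^{(b+1)(|G_1|+1)}\le B_L.$$

Markov's inequality gives (5).

*3) Disagreement during delivery.* Since $\theta_t\ge2A$ for $t>L$, only candidates with $\underline s_i\ge2A-|\xi_i|$ contribute. By (8),

$$\sum_{t>L}\mathbb EI_t\le\frac1\gamma\mathbb E\Big[|\xi|e^{|\xi|}\big(2e^{-A}+e^A\mathbf 1\{|\xi|>A\}\big)\Big]\le\alpha_Ld+B_Ld^2.\tag{9}$$

*4) Disagreement during selection.* The probability that some early candidate has $|\xi_i|>h/2$ is at most $e^A\mathbb E[e^{|\xi|};|\xi|>h/2]\le B_Ld^2$. We work outside this event. Regard the two caps $A$ in $\mu_t^0$ and $\mu_t^1$ as dummy candidates with score $A$, mark $0$ and no penalty.

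Suppose $I_t=1$ with $t\le L$. Let $i$ attain $\mu_t^{X_t}$ at $w$, and let $j$ attain $\mu_t^{1-X_t}$ at $w'$. Each is early or a dummy. Write $\vartheta=(2X_t-1)\theta_t$ and $\Gamma_k=S_{j,k}-S_{i,k}$, evaluated at $w$. The selection rules at $w$ and $w'$ give

$$\vartheta\le\Gamma_t\le\vartheta+\xi_i-\xi_j.\tag{10}$$

Thus $|\Gamma_t|\le2h$ and $|s_i-s_j|\le\zeta$. Also, $S_{i,t}$ is within $h$ of the smallest penalized score, so no score is below $s_i-\zeta$.

When neither is a dummy, we count ordered pairs $(i,j)$ by the Mecke formula. We integrate against $e^{s_i+s_j}\,ds_i\,ds_j$, and the other candidates form an independent copy of the process. Fix $s_i$, the two marks and codewords, the thresholds, and a history $y^{t-1}$. Then (10) confines $s_j$ to an interval of length $(\xi_i-\xi_j)_+$, and $e^{s_j}\le e^{s_i+\zeta}$. Moreover,

$$\mathbb E(\xi_i-\xi_j)_+=d/\sqrt\pi.$$

There are three cases.

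*Case 1: neither is a dummy, $s_i\le A-\zeta$, and no third score is at most $s_i+\zeta$.* Consider a time $k<t$. If $x_{i,k}=x_{j,k}$, the device sends this common bit.

If instead $y_k=x_{i,k}\ne x_{j,k}$, then $j$ is penalized at time $k$. Consequently,

$$\Gamma_k<2h-\zeta3^{-k}+\sum_{l>k}\zeta3^{-l}=2h-\tfrac12\zeta3^{-k}\le-h,$$

and the device sent $x_{j,k}\ne y_k$. In the same way, $y_k=x_{j,k}\ne x_{i,k}$ gives $\Gamma_k>h$, and the device sent $x_{i,k}\ne y_k$.

The probability of the history is therefore a product, with factor $W(y_k|x_{i,k})$ where the codewords agree and factor $p$ where they differ. Summing over $y_k$ gives $1$ and $2p$, respectively. Averaging over the codeword bits gives $p+\frac12$ for each $k<t$. The requirement $x_{i,t}\ne x_{j,t}$ contributes a further $\frac12$. Summed over $t$, this case has probability at most

$$\frac d{\sqrt\pi}\int e^{2s+\zeta}\exp(-e^s)\,ds\ \sum_{t\ge1}\frac12\Big(p+\frac12\Big)^{t-1}=\frac{e^\zeta d}{\sqrt\pi(1-2p)}.$$

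*Case 2: neither is a dummy, and Case 1 fails.* Either $s_i>A-\zeta$, or a third score lies in $[s_i-\zeta,s_i+\zeta]$. Bound the probability of each history by one. There are fewer than $2^L$ pairs $(t,y^{t-1})$, so the total is at most

$$2^Ld\int e^{2s+\zeta}\exp(-e^{s-\zeta})\big(2\zeta e^{s+\zeta}+\mathbf 1\{s>A-\zeta\}\big)\,ds.$$

The integral is $O(3^{-L})+O(e^A\exp(-e^{A-2\zeta}))$. Since $A=\gamma L/2$, the total is at most $\alpha_Ld$.

*Case 3: a dummy is involved.* Two dummies force $\theta_t=0$, which has probability zero. With one dummy, the real candidate has score within $\zeta$ of $A$, and (10) confines that score to an interval of length at most $|\xi|$. No score is below $A-2\zeta$. The total is at most

$$2^{L+1}\,\mathbb E|\xi|\,e^{A+\zeta}\exp(-e^{A-2\zeta})\le\alpha_Ld.$$

Adding the three cases, the excluded event and (9) proves (6), because $(e^\zeta-1)/(1-2p_0)\to0$. ∎

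### C. Proof of Theorem 1

Fix distinct $w,w'$ within distance $\Delta$, and take $c_0\le1/2$. Then $r^{\lambda-1}d\le(1+\psi)d\le c_0$. For one attempt, Lemmas 2 and 3 give

$$\chi:=\mathbb E_w\ell_n^{\lambda-1}-1\le\psi d\Big(\frac1{\sqrt\pi}+\alpha_L+B_Lc_0\Big).$$

Since $\ell_n=1$ when $H=0$, Lemma 1 and (5) give

$$a:=\mathbb E_w[\ell_n^{\lambda-1};\text{accepted}]\ge P_w(\text{accepted},H=0)\ge1-\alpha_L-B_Lc_0.$$

Choose $L$ large and then $c_0$ small, so that $a>\chi$. The server sees all rejected attempts as well as the accepted one. The attempts are independent, so

$$\mathbb E_w\Big[\Big(\frac{dP_w}{dP_{w'}}\Big)^{\lambda-1}\Big]=\sum_{k\ge0}(1+\chi-a)^ka=1+\frac\chi{a-\chi}.$$

Its logarithm is at most $\chi/(a-\chi)$. The expected length is at most $n/(1-\alpha_L)$.

Finally, run the construction with $\sigma/(1+\alpha_L)$ in place of $\sigma$. By Lemma 1, it is then $\sigma$-accurate. Both $d$ and $\ln(1+\nu/\sigma)$ grow by a factor of at most $1+\alpha_L$. Taking $L$ large and then $c_0$ small, in terms of $\delta$ and $p_0$ only, gives all the claims. ∎

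### D. Proof of Theorem 2

*1) Reduction to random rounding.* Use the standard realization of the channel in which each bit is replaced by a fair coin with probability $2p$. Run the mechanism on all models with the same seed, replacement times and coins. Call the resulting estimate $F(w)$.

Fix $w,w'$ within distance $\Delta$. Given the seed, let $a(y)$ and $a'(y)$ be the probabilities of a prefix $y$ under the two models. Both runs produce $y$ with probability at most $\min\{a,a'\}$. They then separate at the next step with probability $(1-2p)I_t$. Hence

$$\mathbb P(F(w)\ne F(w'))\le(1-2p)\,\mathbb E_U\sum_t\sum_{y^{t-1}}\min\{a,a'\}I_t.$$

We have $2\min\{a,a'\}\le2\sqrt{aa'}\le a^\lambda a'^{1-\lambda}+a'^\lambda a^{1-\lambda}$. Add the identities in (4) for $(w,w')$ and $(w',w)$, use data processing, and let $n\to\infty$. This gives

$$\psi\,\mathbb P(F(w)\ne F(w'))\le e^{(\lambda-1)\epsilon_1}-1.$$

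The privacy bound now follows from the next lemma.

**Lemma 4.** *Let $0<c<1/\sqrt\pi$, and let $1/M$, $\sigma/\nu$ and $\Delta/\sigma$ be sufficiently small in terms of $c$. Suppose a jointly measurable random map $F$ satisfies $\mathbb E\|F(w)-w\|^2\le M\sigma^2$ on $\mathcal Q$. Then $\mathbb P(F(w)\ne F(w'))>c\Delta/\sigma$ for some $w,w'$ within distance $\Delta$.*

Steps 2 to 4 prove the lemma.

*2) A Gaussian perimeter bound.* For a finite partition, let $\operatorname{Per}$ be half the sum of the Gaussian perimeters of its cells. We use the following form of [16, Theorem 1.1 and Lemma 2.1].

> For any $q\ge2$ positive masses summing to one, there is $a\in\mathbb R^q$ such that the cells $\{g\in\mathbb R^q:g_j-a_j=\max_i(g_i-a_i)\}$ have those Gaussian masses. In every dimension at least $q-1$, no partition with the same masses has smaller $\operatorname{Per}$ than this one.

Taking products with a Euclidean space extends the inequality to lower dimensions.

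Consider a finite partition of $\mathbb R^m$, with a unit vector $v_j$ attached to cell $j$. Let $J$ be the cell containing a standard Gaussian vector $G$. We claim that

$$\mathbb E\langle G,v_J\rangle\le\sqrt2\operatorname{Per}+3.\tag{11}$$

Discard null cells; the case of one cell is trivial. Choose $a$ for the masses of the partition. For a standard Gaussian $\tilde G\in\mathbb R^q$, set

$$T=\max_j(\langle G,v_j\rangle-a_j),\qquad\tilde T=\max_j(\tilde G_j-a_j),$$

and let $\tilde J$ attain $\tilde T$.

Both $T$ and $\tilde T$ have variance at most one, by the Gaussian Poincaré inequality. At the median $t_0$ of $\tilde T$, independence gives $\sum_j\mathbb P(\tilde G_j-a_j>t_0)\le\ln2$. A union bound then gives $\mathbb P(T\le t_0)\ge1-\ln2>1/4$. By Chebyshev's inequality, and since a median is within one standard deviation of the mean,

$$\mathbb ET\le t_0+2\le\mathbb E\tilde T+3.$$

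As $J$ and $\tilde J$ have the same law,

$$\mathbb E\langle G,v_J\rangle\le\mathbb ET+\mathbb Ea_J\le\mathbb E\tilde G_{\tilde J}+3.$$

On every face of the $j$th comparison cell, the outward normal has $j$th coordinate $-1/\sqrt2$. By the divergence theorem, $\mathbb E\tilde G_{\tilde J}$ equals $\sqrt2$ times the perimeter of the comparison partition. Its minimality proves (11).

*3) Restriction to a fixed dimension.* Suppose Lemma 4 fails along a sequence with $\sigma=1$, $M,\nu\to\infty$ and $\Delta\to0$. Extend $F$ to $\mathbb R^M$ by first projecting onto $\mathcal Q$. Chaining along segments gives

$$\mathbb P(F(w)\ne F(w'))\le c(\|w-w'\|+\Delta).$$

Fix $m\ge2$ and $\tau>0$. Let $V\sim\mathcal N(0,\nu I_M)$ be independent of $F$. Since $\mathbb E(|V_1|-\nu)_+^2\to0$, there is a set $S$ of $m$ coordinates on which $D=(F(V)-V)_S$ satisfies $\mathbb E\|D\|^2\le m+o(1)$.

Write $V=V_0+\tau G$, where $G$ is standard Gaussian on the coordinates in $S$ and independent of $V_0$. Let $v(g)$ be the unit vector in the direction of $(F(V_0+\tau g)-V_0)_S$, with a fixed choice if this vector is zero. Then $v(G)$ is the direction of $D+\tau G$.

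Given $F$ and $V$, the law of $G$ is $\mathcal N(\tau V_S/\nu,(1-\tau^2/\nu)I_m)$. Gaussian integration by parts and Jensen's inequality give

$$\mathbb E\langle G,v(G)\rangle\ge\Big(1-\frac{\tau^2}\nu\Big)\mathbb E\frac{\tau(m-1)}{\|D+\tau G\|}-\tau\sqrt{\frac m\nu}\ge\frac{\tau(m-1)}{\sqrt m(1+\tau)}-o(1).\tag{12}$$

Round $v$ to a fixed finite $m^{-1/2}$-net of the unit sphere. This lowers the bound in (12) by at most one, and the rounded field satisfies

$$\mathbb P(v(g)\ne v(g'))\le c(\tau\|g-g'\|+\Delta).\tag{13}$$

*4) Passage to the limit.* Along a subsequence, the laws of the rounded fields on $\mathbb Q^m$ converge. The limit $v_\infty$ satisfies (13) with $\Delta=0$. It is continuous in probability, so it has a jointly measurable extension to $\mathbb R^m$ with the same bound. By (13), $\mathbb Ev(g)\to\mathbb Ev_\infty(g)$ for every $g$. Since $G$ is independent of the field, dominated convergence carries (12), less one, to $v_\infty$.

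Let $\Omega_j$ be the level sets of $v_\infty$, and let $\phi$ be the standard Gaussian density. Apply (13) to difference quotients in a unit direction $u$. Lower semicontinuity of variation [18] and Fatou's lemma give

$$\mathbb E\,\frac12\sum_j\int\phi\,d|\partial_u\mathbf 1_{\Omega_j}|\le c\tau.$$

In particular, the cells almost surely have finite Gaussian perimeter. Average over uniform $u$ and use $\mathbb E|u_1|\ge\sqrt{2/(\pi m)}$. This gives $\mathbb E\operatorname{Per}\le c\tau\sqrt{\pi m/2}$. Together with (11), we obtain

$$c\sqrt\pi\ge\frac{m-1}{m(1+\tau)}-\frac4{\tau\sqrt m}.$$

Letting $m\to\infty$ and then $\tau\to0$ contradicts $c<1/\sqrt\pi$. This proves Lemma 4.

*5) Length.* Let $V$ be uniform on $\mathcal Q$. By the chain rule, the server's view carries at most $C(p)$ nats about $V$ per expected channel use. Gaussian vectors maximize entropy at a given second moment, so accuracy requires at least $M\ln(2\nu/(\sigma\sqrt{2\pi e}))$ nats. ∎

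### E. Proof of Proposition 1

For an open-loop mechanism, $D_{\rm KL}(P_w\|P_{w'})=(1-2p)\ln r\cdot\mathbb EH$. Here $H$ is an ordinary Hamming distance, so this divergence obeys the triangle inequality. It is at most $\epsilon_1$ within distance $\Delta$, and hence at most $\epsilon_1(\|w-w'\|/\Delta+1)$ in general.

Let $V,V'$ be independent and uniform on $[-6\sigma,6\sigma]^M$. Then $\mathbb E\|V-V'\|\le\sigma\sqrt{24M}$. The maximum-entropy bound and convexity of divergence give

$$M\le M\ln\frac{12}{\sqrt{2\pi e}}\le I(V;U,Y)\le\mathbb E\,D_{\rm KL}(P_V\|P_{V'})\le\frac{6\sqrt M\sigma}\Delta\,\epsilon_1.\qquad∎$$
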